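\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pt}{\mathsf{e}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\mathrm{var}}
\def\ind{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Tilted Local Effects of Partially Ordered Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponentially tilting a scalar instrument identifies a local average treatment effect without positivity. We ask what should replace the tilt when instrument values are only partially ordered, as they are with several instruments. The tilt can then create defiers. With two instruments, we show that this failure can be measured at the root-$n$ rate, and that the tilt has a consistently estimable repair which changes it only when it fails. Both statements hold uniformly over all distributions. With three or more instruments, neither is possible. We then construct an ordered tilt, which equals the exponential tilt for a scalar instrument and has no defiers for any order and any instrument distribution. We derive its efficient influence function and an efficient estimator that does no smoothing over the instruments. Finally, we prove that if any defier-free modification of the instrument distribution has a uniformly estimable complier share that stays away from zero, then so does an ordered tilt.
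\end{abstract}

\section{Introduction}

Instrumental variable (IV) analyses with heterogeneous effects usually rest on monotonicity: a change in the instrument may not move some units into treatment and others out of it \citep{ia}. In many studies this is credible for only some changes. A patient may be more likely to have surgery if the surgeon is more inclined to operate and the hospital is closer. When one instrument rises and the other falls, different patients can respond in different directions \citep{mtw}. The instrument values are then only partially ordered. The leading case is the coordinatewise order, or vector monotonicity \citep{goff}.

Under such an order, two-stage least squares can weight some units negatively, and \citet{mtw} give conditions to be checked before it is interpreted. \citet{yu} obtains nonnegative weights and root-$n$ inference with general, possibly continuous instruments by assuming that they are positively associated. Other work compares chosen instrument values. \citet{goff} identifies local effects between ordered values and develops estimation for discrete instruments, and \citet{sw} average such effects over valid pairs of a discrete instrument. With continuous instruments, comparisons of this kind need the chosen values to be in the support and call for smoothing, as in the local approach of \citet{mountjoy}.

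For a scalar instrument, \citet{rlk} avoid both requirements. They replace the instrument distribution by its exponential tilt \citep{kennedy,dh,ssk}. The tilt stays within the observed support, so positivity is not needed. It also stochastically dominates the observed distribution, so it defines compliers and a local average treatment effect (LATE). The first property holds in any dimension and has been used for multivariate exposures \citep{huang}. The second comes from Chebyshev's covariance inequality and needs a total order. Is there a version of the tilt that keeps both properties under a partial order, and can still be estimated?

We answer this question in three steps. First, we consider the obvious strategy of keeping the exponential tilt when it dominates and repairing it otherwise. This can be done with uniform consistency if and only if there are at most two instruments (Theorem~\ref{thm:dim}). Second, we define an ordered tilt by letting probability flow only between comparable instrument values. It identifies a LATE without positivity or association, and it can be estimated efficiently under rate conditions that do not involve the number of instruments (Theorems~\ref{thm:id}--\ref{thm:clt}). Third, we show that its main cost cannot be avoided. The ordered tilt has few compliers when ordered pairs of units rarely differ in treatment, but so does every defier-free rule that can be estimated uniformly (Theorem~\ref{thm:limit}). Proofs are in the Appendix.

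\section{Preliminaries}

\subsection{Notation}

The data are $n$ independent copies of $O=(X,Z,A,Y)\sim P$, consisting of covariates, an instrument, a binary treatment and a bounded outcome. In upper bounds we rescale so that $|Y|\le1$. The instrument takes values in a standard Borel space $\cZ$ with a known Borel partial order $\preceq$. All sets and functions on $\cZ$ are Borel, and ``increasing'' is meant weakly. An \emph{up-set} is a set with an increasing indicator, and a \emph{chain} is a totally ordered set.

We write $\Pi=\Pi(\cdot\mid X)$ for the law of $Z$ given $X$, usually suppressing $X$. The point mass at $z$ is $\pt_z$, the measure with density $r$ relative to $\Pi$ is $r\Pi$, sample averages are denoted by $\Pn$, and $\TV(P,P')=\sup_B|P(B)-P'(B)|$. The letter $T$ stands for either $A$ or $Y$.

\subsection{Assumptions}

Let $Y^0,Y^1$ be bounded potential outcomes. The potential treatments are $A^z=a(z,W)$, where $W$ is a latent response type and $a$ is jointly measurable.

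\begin{assumption}[Consistency and Exclusion]\label{a1}
$A=A^Z$ and $Y=Y^A$.
\end{assumption}
\begin{assumption}[Unconfoundedness]\label{a2}
$Z\ind(W,Y^0,Y^1)\mid X$.
\end{assumption}
\begin{assumption}[Monotonicity along the Order]\label{a3}
If $z\preceq z'$ then $A^z\le A^{z'}$.
\end{assumption}

These are maintained throughout. Assumption~\ref{a3} says that $U_W=\{z:A^z=1\}$ is an up-set, and it is silent about incomparable values. It follows that $\lambda(X,z)=\E(A^z\mid X)$ is a version of $\E(A\mid X,Z=z)$ that is increasing in $z$.

\section{Formulation of Causal Effects}

\subsection{Intervention distributions}

For an intervention distribution $Q=r\Pi$, Assumptions~\ref{a1} and~\ref{a2} give
\begin{equation}\label{eq:weights}
\E\{(r-1)Y\}=\E\{\beta\,(Y^1-Y^0)\},\qquad \E\{(r-1)A\}=\E\beta,\qquad \beta=Q(U_W)-\Pi(U_W).
\end{equation}
We call $Q$ \emph{admissible} if $Q\ll\Pi$ and $Q(U)\ge\Pi(U)$ for every up-set $U$. This is exactly what makes $\beta$ nonnegative in every population satisfying Assumption~\ref{a3}. We then call $\E\beta$ the \emph{complier share}. An \emph{admissible rule} $R$ assigns an admissible $R(\Pi)$ to every $\Pi$. We put $\theta^T_R(P)=\E[\{dR(\Pi)/d\Pi-1\}T]$.

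Fix an increasing score $h:\cZ\to[0,1]$ and $\delta>0$, and let $w=e^{\delta h}$ and $\bar w=\int w\,d\Pi$. The exponential tilt is $(w/\bar w)\Pi$. The largest negative weight it can give a unit has size
\[
V(\Pi)=\sup_{U\text{ up-set}}\int_U(1-w/\bar w)\,d\Pi .
\]
The tilt is admissible if and only if $V(\Pi)=0$. This holds on a chain and under positive association. It fails, for example, when $\Pi$ is carried by two incomparable points with different scores. We call a rule \emph{faithful} if it returns the exponential tilt whenever $V(\Pi)=0$.

\begin{theorem}\label{thm:dim}
Let $\cZ=[0,1]^d$ with the coordinatewise order, let $h(z)=d^{-1}\sum_jz_j$, and suppose there are no covariates.
\begin{enumerate}
\item[(a)] Let $d=2$, and let $\Pi_n$ be the empirical law of $Z$. There is a constant $C$, depending only on $\delta$, such that $\E|V(\Pi_n)-V(\Pi)|\le Cn^{-1/2}$ for every $\Pi$. Moreover, there are a faithful admissible rule $R$ and estimators with $\E|\widehat\theta^T-\theta_R^T(P)|\le Cn^{-1/4}$ for every $P$.
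\item[(b)] Let $d\ge3$ and $c=\frac12\tanh\{\delta/(4d)\}$. For each even $N$ there are a population $P_0$ and a finite family of populations $P_H$, all with Lebesgue densities for $Z$, such that:
\begin{enumerate}
\item[(i)] under $P_0$, the tilt is admissible with complier share $c/5$, and $Y^1-Y^0=1$ for every unit;
\item[(ii)] under each $P_H$, we have $V\ge c$, every admissible intervention has complier share zero, and $Y^1-Y^0\le-1$ for every unit;
\item[(iii)] the law of $n$ observations under $P_0$ is within $n^2/N$ in total variation of its average under the $P_H$.
\end{enumerate}
Hence, at every sample size, the worst-case error probabilities of any test between $V=0$ and $V\ge c$ sum to at least one. Likewise, the complier share of every faithful admissible rule has minimax absolute error at least $c/10$.
\end{enumerate}
\end{theorem}

Part (a) holds even though the up-sets of the square have infinite VC dimension. The rule used there replaces the normalizing constant $\bar w$ by the best decreasing approximation to $w$, a construction from order-restricted inference \citep{bb,rw}. Part (b) shows that with three instruments, a check of the tilt can miss a reversal of every unit's effect.

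\begin{remark}\label{rem:kink}
Even for $d=2$, no faithful admissible rule is differentiable everywhere. Take laws on the three points $(0,0)$, $z^*=(1/2,0)$ and $(0,1)$. The tilt is admissible exactly when $\bar w\le w(z^*)$. On that region, the nonnegative function $R(\Pi)\{z^*\}-\Pi\{z^*\}$ equals $\Pi\{z^*\}\{w(z^*)/\bar w-1\}$. It therefore reaches its minimum value of zero with nonzero slope, at interior points of the simplex.
\end{remark}

\subsection{Proposed estimands}

We therefore give up faithfulness and extend a different property of the tilt. Its density $r_t=e^{th}/\int e^{th}d\Pi$ solves
\[
\partial_tr_t(z)=r_t(z)\int\{h(z)-h(z')\}r_t(z')\,\Pi(dz').
\]
In this equation every pair of instrument values exchanges probability. We keep only the exchanges between comparable values.

A \emph{kernel} is an antisymmetric function $k:\cZ^2\to[-1,1]$ with $k(z,z')>0$ only if $z\succ z'$. Our two examples are the score kernel and the rank kernel,
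\[
k_h(z,z')=\{h(z)-h(z')\}1(z,z'\text{ comparable}),\qquad k_\circ(z,z')=1(z\succ z')-1(z\prec z').
\]
Write $k_+=\max(k,0)$ and $K\mu(z)=\int k(z,z')\mu(dz')$. The \emph{ordered tilt} is $Q_t=r_t\Pi$, where
\begin{equation}\label{eq:flow}
\partial_tr_t=r_t\,K(r_t\Pi),\qquad r_0=1.
\end{equation}
This is the replicator equation of a zero-sum game \citep{tj,al}.

\begin{proposition}\label{prop:flow}
Equation~\eqref{eq:flow} has a unique solution in the space of bounded functions for all $t\in\mathbb R$. Each $Q_t$ is a probability measure, $e^{-|t|}\le r_t\le e^{|t|}$, and for bounded $f$,
\begin{equation}\label{eq:flux}
\partial_t\int f\,dQ_t=\iint k_+(z,z')\{f(z)-f(z')\}\,Q_t(dz)Q_t(dz').
\end{equation}
In particular, $Q_t$ is admissible for $t\ge0$. If $k=k_h$ and $\Pi$ is carried by a chain, then $Q_t$ is the exponential tilt.
\end{proposition}

No other equation driven by pairs of draws has these last two properties.

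\begin{proposition}\label{prop:unique}
Let $v(z,z')=v(z',z)$ be finite signed measures on $\cZ$ that do not depend on $\Pi$. Suppose that from every $\Pi$ the equation $\partial_tQ_t=\iint v(z,z')Q_t(dz)Q_t(dz')$ has a solution that is admissible for $t\ge0$, and that equals the exponential tilt when $\Pi$ is carried by a chain. Then $v(z,z')=\frac12k_h(z,z')(\pt_z-\pt_{z'})$, so the equation is~\eqref{eq:flow} with $k=k_h$.
\end{proposition}

To define compliers, call $(Z_t)_{t\in\mathbb R}$ a \emph{realization} of the tilt if it is a function of $(X,Z)$ and independent noise, its paths are increasing, $Z_0=Z$, and $Z_t\mid X\sim Q_t$. A realization has no defiers, by Assumption~\ref{a3}. For $\delta_1>\delta_2$, our estimand is
\[
\psi(\delta_1,\delta_2)=\E\big(Y^1-Y^0\mid A^{Z_{\delta_1}}>A^{Z_{\delta_2}}\big).
\]
We write $\psi(\delta)$ for $\psi(\delta,0)$ when $\delta>0$, and for $\psi(0,\delta)$ when $\delta<0$.

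\section{Main Results}

\subsection{Identification}

Let $(Z',A',Y')$ be an independent copy of $(Z,A,Y)$ given $X$.

\begin{assumption}[Relevance]\label{a4}
$\tau_k:=\E\{k_+(Z,Z')(A-A')\}>0$.
\end{assumption}

In words, in a pair of units with the same covariates and ordered instruments, the more encouraged unit is treated more often.

\begin{theorem}\label{thm:id}
A realization exists. For every realization, every $\delta_1>\delta_2$ and every bounded $f=f(X,W,Y^0,Y^1)$,
\begin{equation}\label{eq:profile}
\E\{f\,1(A^{Z_{\delta_1}}>A^{Z_{\delta_2}})\}=\E\{f\,(r_{\delta_1}-r_{\delta_2})A\}.
\end{equation}
For $\delta\ne0$,
\begin{equation}\label{eq:share}
e^{-2|\delta|}\tau_k\le\delta^{-1}\E\{(r_\delta-1)A\}\le e^{2|\delta|}\tau_k.
\end{equation}
If Assumption~\ref{a4} holds, then
\[
\psi(\delta_1,\delta_2)=\frac{\E\{(r_{\delta_1}-r_{\delta_2})Y\}}{\E\{(r_{\delta_1}-r_{\delta_2})A\}},\qquad
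\psi(0):=\lim_{\delta\to0}\psi(\delta)=\frac{\E\{k_+(Z,Z')(Y-Y')\}}{\tau_k}.
\]
\end{theorem}

By~\eqref{eq:profile}, the distribution of covariates, types and potential outcomes among compliers is the same for every realization. For a continuous scalar instrument, the rank-preserving map of \citet{rlk} is one realization, so the score kernel recovers their estimand. Our construction uses proportional imitation \citep{schlag}: at random times a unit draws a peer's instrument value, and may adopt it if it is higher. The limit $\psi(0)$ is an average of pairwise LATEs, of the type that \citet{sw} consider for discrete instruments.

\subsection{Estimation}

The nuisance parameter is the triple of measures
\[
m_x=(\Pi,\nu^A,\nu^Y)=\E\{\pt(O)\mid X=x\},\qquad \pt(O)=(\pt_Z,A\pt_Z,Y\pt_Z).
\]
It is a regression on $X$ alone. Given the solution of~\eqref{eq:flow}, solve the linear equation
\begin{equation}\label{eq:adjoint}
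\partial_tb_t=K(b_tr_t\Pi),\qquad b_\delta=K(r_\delta\nu^T),
\end{equation}
from $t=\delta$ to $t=0$. Then set
\[
g_\delta=\int_0^\delta r_tb_t\,dt,\qquad
\xi(T;\delta)=r_\delta(Z)T-g_\delta(Z)+\int g_\delta\,d\Pi,\qquad
\Theta(T;\delta)=\frac{\xi(T;\delta)-T}{\delta},
\]
with $\Theta(T;0)$ defined by continuity.

\begin{theorem}\label{thm:eif}
Under Assumption~\ref{a4}, for every $\delta\in\mathbb R$ the efficient influence function of $\psi(\delta)$ in the nonparametric model is
\[
\varphi_\delta=\frac{\Theta(Y;\delta)-\psi(\delta)\Theta(A;\delta)}{\E\,\Theta(A;\delta)}.
\]
Moreover, with $\gamma=\E(r_\delta T\mid X)$,
\begin{equation}\label{eq:var}
\var\{\xi(T;\delta)\mid X\}\le e^{|\delta|}\,\E\{r_\delta(T-\gamma)^2\mid X\}.
\end{equation}
\end{theorem}

For the exponential tilt, $\xi=r_\delta(T-\gamma)+\gamma$, and~\eqref{eq:var} follows from $r_\delta\le e^{|\delta|}$. The theorem shows that the same bound holds under every partial order.

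We estimate $m_x$ by a linear smoother on an independent training sample,
\[
\widehat m_x=\sum_j\omega_j(x)\,\pt(O_j),\qquad \sum_j|\omega_j(x)|\le L,
\]
where $L\ge1$ and the weights depend only on $x$ and the training covariates. Stratum means, nearest neighbors and local polynomials have this form.

Negative weights could make~\eqref{eq:flow} explode, so we truncate. Fix a range $|\delta|\le\Delta$ and a smooth, compactly supported $\chi$ with $\chi(u)=e^u$ for $|u|\le\Delta+1$. For a triple $(\pi,\nu^A,\nu^Y)$ of signed measures, replace~\eqref{eq:flow} and~\eqref{eq:adjoint} by $r_t=\chi(u_t)$ and
\begin{equation}\label{eq:trunc}
\partial_tu_t=K\{\chi(u_t)\pi\},\quad u_0=0;\qquad
\partial_tb_t=K\{b_t\chi'(u_t)\pi\},\quad b_\delta=K\{\chi'(u_\delta)\nu^T\}.
\end{equation}
This changes nothing when $\pi$ is a probability measure. Since $\widehat m_x$ has finite support, at $\widehat m_x$ these are finite systems of ordinary differential equations. Let $\widehat\Theta$ be $\Theta$ computed from $\widehat m_X$. Our estimator is
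\[
\widehat\psi(\delta)=\Pn\widehat\Theta(Y;\delta)\big/\Pn\widehat\Theta(A;\delta).
\]

\subsection{Asymptotic Theory}

Let $\|m\|$ be the largest total variation norm among the three components of $m$. The squared bias and variance of the smoother are summarized by
\[
\eta_n^2=\E\Big[\Big\|\sum_j\omega_j(X)m_{X_j}-m_X\Big\|^2+\sum_j\omega_j(X)^2\Big].
\]

\begin{theorem}\label{thm:clt}
There is a constant $C$, depending only on $\Delta$, $L$ and $\chi$, such that
\[
\E\sup_{|\delta|\le\Delta}\big|\Pn\{\widehat\Theta(T;\delta)-\Theta(T;\delta)\}\big|\le C\Big(\eta_n^2+\frac{\eta_n}{\sqrt n}\Big),\qquad
\E\sup_{|\delta|\le\Delta}\{\widehat\Theta(T;\delta)-\Theta(T;\delta)\}^2\le C\eta_n^2 .
\]
If Assumption~\ref{a4} holds and $\eta_n=o(n^{-1/4})$, then
\[
\sup_{|\delta|\le\Delta}\big|\widehat\psi(\delta)-\psi(\delta)-\Pn\varphi_\delta\big|=o_P(n^{-1/2}),
\]
and $\sqrt n(\widehat\psi-\psi)$ converges weakly in $C[-\Delta,\Delta]$ to a centered Gaussian process with covariance $\E(\varphi_\delta\varphi_{\delta'})$.
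\end{theorem}

The range includes $\delta=0$. The second bound makes the sample covariance of the estimated influence functions consistent. Both bounds apply fold by fold, so cross-fitting recovers the full sample size.

Without covariates, or with $J$ strata, stratum means from a training sample of size comparable to $n$ give $\eta_n^2=O(J/n)$. No condition on the law of $Z$ or on the dependence of $A$ and $Y$ on $Z$ is needed. Now let $X\in[0,1]^p$ have a density bounded above and below. Suppose that the regressions of $f(Z)$, $f(Z)A$ and $f(Z)Y$ on $X$, for $|f|\le1$, lie in one H\"older ball of order $s$. The usual bounds for local polynomials, with weights set to zero when the local design is ill conditioned, give $\eta_n=O(n^{-s/(2s+p)})$. Thus $s>p/2$ suffices, whatever the number of instruments.

For continuous $Z$, the estimate $\widehat m_x$ does not converge to $m_x$ in norm, so a direct second-order expansion would not prove the theorem. We instead replace the training observations by their conditional means one at a time, as \citet{jt} do for functionals of empirical measures.

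\subsection{Limits on the Complier Share}

By~\eqref{eq:share}, the ordered tilt has few compliers when $\tau_k$ is small. Other admissible interventions can have many more, as under $P_0$ in Theorem~\ref{thm:dim}. The next result shows that a rule which exploits them cannot be estimated. Suppose there are no covariates, and let
\[
\tau(P)=\tau_{k_\circ}=\E\{1(Z\succ Z')(A-A')\},\qquad
\rho_n(R)=\inf_{\widehat\theta}\sup_P\E|\widehat\theta-\theta_R^A(P)|.
\]
The supremum is over laws compatible with Assumptions~\ref{a1}--\ref{a3}.

\begin{theorem}\label{thm:limit}
For every partial order, admissible rule $R$, law $P$ and $n\ge1$,
\[
\theta_R^A(P)\le2\rho_n(R)+10n^2\tau(P).
\]
If $\rho_n(R)\le\sigma/\sqrt n$ for all $n$, where $\sigma\ge1$, then $\theta^A_R(P)\le12\sigma\,\tau(P)^{1/4}$.
\end{theorem}

Together with~\eqref{eq:share} and Theorem~\ref{thm:clt}, this shows that three properties of a family $\mathcal F$ of laws are equivalent:
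\begin{enumerate}
\item[(i)] some admissible rule with $\rho_n(R)\to0$ has complier share bounded away from zero on $\mathcal F$;
\item[(ii)] $\inf_{P\in\mathcal F}\tau(P)>0$;
\item[(iii)] the ordered tilt with the rank kernel, at any fixed $\delta>0$, has complier share bounded away from zero on $\mathcal F$.
\end{enumerate}
In this sense the pairwise first stage $\tau$ measures the strength of a partially ordered instrument. The score kernel can be used in (iii) if $h(Z)$ has a density bounded by $B$ on $\mathcal F$. Indeed, separating the pairs with $h(Z)-h(Z')<\epsilon$ gives $\tau\le B\epsilon+\tau_{k_h}/\epsilon$ for every $\epsilon>0$.

\section{Extensions}

\subsection{Profiling}

For a bounded function $f$ of the covariates, \eqref{eq:profile} identifies the complier mean of $f(X)$ as $\E\{f(X)\Theta(A;\delta)\}/\E\,\Theta(A;\delta)$. Multiplying by $f(X)$ changes only the constants in the proof of Theorem~\ref{thm:clt}. The same fitted quantities therefore give inference for complier profiles, uniformly in $\delta$.

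\subsection{Sensitivity Analysis}

Partial orders are also useful for a single instrument. In preference-based designs, monotonicity is most doubtful between decision makers with similar treatment rates \citep{sigstad}. For a gap $\epsilon\ge0$, put $z\preceq_\epsilon z'$ if $z=z'$ or $z'-z\ge\epsilon$. Assumption~\ref{a3} then allows two surgeons whose operating rates differ by less than $\epsilon$ to disagree in either direction.

At $\epsilon=0$ the score kernel gives the exponentially tilted LATE. At each larger gap for which Assumption~\ref{a4} holds, it gives a point-identified LATE with the inference of Theorem~\ref{thm:clt}. Reporting the estimate against $\epsilon$ requires no assumption on the number of defiers or on their effects. The compliers change with $\epsilon$, and profiling shows how.

\section{Discussion}

The exponential tilt has a closed form and a differential equation, and the two lead to different extensions under a partial order. With three or more instruments, no admissible rule that keeps the closed form wherever it is admissible can be estimated uniformly. The differential equation extends to every partial order and retains identification and efficient estimation.

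The results have several limits. The lower bounds concern rules that depend only on $\Pi$, and they require uniformity over all instrument distributions. Prior knowledge such as independence of the instruments can yield many more compliers, especially in high dimensions, where ordered pairs are rare. Our estimator has second-order bias, but we do not claim double robustness, and its bias condition involves all bounded functions of $Z$ where the scalar tilt needs only one. We have not shown that the exponents $1/4$ in Theorems~\ref{thm:dim}(a) and~\ref{thm:limit} are optimal, and we have not studied finite-sample performance numerically.

\appendix

\section{Proof of Theorem~\ref{thm:dim}}

\subsection{Two instruments}

For $t\in[1,e^\delta]$, let $\Gamma_\Pi(t)=\sup_U\int_U(t-w)\,d\Pi$, where $U$ ranges over up-sets. This function is bounded by $e^\delta$ and is 1-Lipschitz in $t$. Constants in this subsection depend only on $\delta$.

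\begin{lemma}\label{lem:plane}
For each $t$ there is a class $\mathcal U_t$ of up-sets such that, for every $\Pi$, restricting the supremum to $\mathcal U_t$ leaves $\Gamma_\Pi(t)$ unchanged, and
\[
\E\sup_{U\in\mathcal U_t}\Big|\int_U(t-w)\,d(\Pi_n-\Pi)\Big|\le Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\{w=t\}$ be the line $z_1+z_2=b$. Call $z$ low if $z_1+z_2\le b$, and high otherwise. Let $I(z)\subset[-1,2]$ be the closed interval with endpoints $z_1$ and $b-z_2$. Its length is $|z_1+z_2-b|$, so $|t-w(z)|\le C|I(z)|$. As $z$ increases, $I(z)$ shrinks among low points and grows among high points. For low $z$ and high $z'$, we have $z\preceq z'$ if and only if $I(z)\cap I(z')\ne\emptyset$. Therefore
\[
U_S=\{z\text{ low}:I(z)\subset S\}\cup\{z\text{ high}:I(z)\cap S\ne\emptyset\}
\]
is an up-set for each finite union of intervals $S\subset[-1,2]$. Let $\mathcal U_t$ consist of these sets.

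Given an up-set $U$ and $\epsilon>0$, let $S$ be the union of the $I(z)$ over low $z\in U$ with $|I(z)|\ge\epsilon$. Its components have length at least $\epsilon$, so there are finitely many. Every high point of $U_S$ is in $U$, and every low point of $U$ with $|I(z)|\ge\epsilon$ is in $U_S$. Since $t-w$ is nonnegative at low points and negative at high points, $\int_{U_S}(t-w)\,d\Pi\ge\int_U(t-w)\,d\Pi-C\epsilon$. This proves the first claim.

For $j\ge0$, consider the low points with $2^{-j}<|I(z)|\le2^{1-j}$. Whether $I(z)\subset S$ depends only on the components $J$ of $S$ longer than $2^{-j}$, of which there are at most $3\cdot2^j$. Each set $\{z:z_1\in J,\ b-z_2\in J\}$ is an axis-parallel rectangle. Unions of $q$ such rectangles have VC dimension $O(q\log 2q)$ \citep[Lemma 3.2.3]{behw}. So the trace of $\mathcal U_t$ on this layer has VC dimension $O\{2^j(j+1)\}$. The same holds on the corresponding high layer, where $z\notin U_S$ means $I(z)\subset[-1,2]\setminus S$.

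For a fixed bounded $f$ and a class of sets $B$ of VC dimension at most $q\ge1$, we have $\E\sup_B|\int_Bf\,d(\Pi_n-\Pi)|\le C\|f\|_\infty\sqrt{q/n}$ \citep[Theorems 2.6.7 and 2.14.1]{vw}. Points on the line contribute nothing. Summing over layers gives the bound $C\sum_{j\ge0}2^{-j}\{2^j(j+1)/n\}^{1/2}$, and this series converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(a)]
We have $V(\Pi)=\Gamma_\Pi(\bar w)/\bar w$. The first claim follows from Lemma~\ref{lem:plane} at $t=\bar w$, the Lipschitz property of $\Gamma_{\Pi_n}$, and $\E|\int w\,d(\Pi_n-\Pi)|\le Cn^{-1/2}$.

\emph{The rule.} The decreasing functions with values in $[1,e^\delta]$ form a convex subset of $L^2(\Pi)$. It is closed, as one sees by taking the upper limit of an almost everywhere convergent subsequence. Let $\alpha$ minimize $\ell(f)=\frac12\int(w-f)^2d\Pi$ over this set, and put $R(\Pi)=(w/\alpha)\Pi$.

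By clipping, $\alpha$ also minimizes $\ell$ over all bounded decreasing functions. Hence $\int(w-\alpha)f\,d\Pi\le0$ for any bounded $f$ such that $\alpha+\epsilon f$ is decreasing for small $\epsilon>0$. The choices $f=\pm1/\alpha$ qualify, because $y\mapsto y\pm\epsilon/y$ is increasing on $[1,\infty)$ for $\epsilon\le1$. They give $\int w/\alpha\,d\Pi=1$. For an up-set $U$, the function $f=-1_U/\alpha$ is decreasing, and it gives $\int_U(w/\alpha-1)\,d\Pi\ge0$. So $R$ is admissible. If $V(\Pi)=0$, then $\int(w-\bar w)f\,d\Pi\le0$ for all bounded decreasing $f$. This implies $\alpha=\bar w$ almost everywhere, so $R$ is faithful.

\emph{The estimator.} For $f$ with values in $[1,e^\delta]$,
\begin{equation}\label{eq:layer}
\ell(f)=\ell(e^\delta)-\int_1^{e^\delta}\!\int_{\{f\le t\}}(t-w)\,d\Pi\,dt .
\end{equation}
Since $\{\alpha\le t\}$ is an up-set, $\ell(\alpha)\ge\ell(e^\delta)-\int_1^{e^\delta}\Gamma_\Pi(t)\,dt$.

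Using half of the sample, maximize the empirical version of $\int_U(t-w)\,d\Pi$ over $\mathcal U_t$ at each point $t$ of a grid of mesh $1/n$. For general $t$, let $\widehat U_t$ be the maximizer at a nearest grid point. By Lemma~\ref{lem:plane}, $\E\int_{\widehat U_t}(t-w)\,d\Pi\ge\Gamma_\Pi(t)-Cn^{-1/2}$ for all $t$.

Put $\widehat\alpha=e^\delta-\int_1^{e^\delta}1_{\widehat U_t}\,dt$, which is decreasing with values in $[1,e^\delta]$. For fixed $z$, the sets $\{t:z\in\widehat U_t\}$ and $[\widehat\alpha(z),e^\delta]$ have the same length. The increasing function $t\mapsto t-w(z)$ therefore has at least as large an integral over the second. By~\eqref{eq:layer} and the projection inequality,
\[
\tfrac12\E\int(\widehat\alpha-\alpha)^2d\Pi\le\E\ell(\widehat\alpha)-\ell(\alpha)\le Cn^{-1/2}.
\]
The average of $\{w(Z)/\widehat\alpha(Z)-1\}T$ over the other half of the sample thus has mean absolute error at most $Cn^{-1/4}$.
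\end{proof}

\subsection{Three or more instruments}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(b)]
For $j=1,\dots,N$, let
\[
B_j=(0,1)\times\Big(\frac{j-1}N,\frac jN\Big)\times\Big(1-\frac jN,1-\frac{j-1}N\Big)\times(0,1)^{d-3}.
\]
Points in different boxes are incomparable. Split each box into an open upper half, where $z_1>1/2$, and an open lower half. Let $\Pi_0$ be uniform on the union of the boxes. For $H\subset\{1,\dots,N\}$ of size $N/2$, let $\Pi_H$ be uniform on the upper halves with $j\in H$ and the lower halves with $j\notin H$.

The boxes are translates along a direction in which $h$ is constant, so the tilt of $\Pi_0$ preserves their masses. Within a box it tilts independent coordinates upward. It is therefore admissible. The integral of $w$ over an upper half is $e^{\delta/(2d)}$ times its integral over a lower half. So under both $\Pi_0$ and $\Pi_H$, tilting raises the probability of $\{z_1>1/2\}$ from $1/2$ to $1/2+c$.

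Let $U_H$ be the up-set generated by the lower halves used in $\Pi_H$. It meets none of the upper halves used in $\Pi_H$, so $V(\Pi_H)\ge c$. In the same way, the up-set generated by any one half-box of $\Pi_H$ meets no other. An admissible intervention cannot lower the mass of any of them, so it preserves all their masses.

Each population has five equally likely types, independent of $Z$. The population $P_0$ has instrument law $\Pi_0$, and $P_H$ has instrument law $\Pi_H$.
\begin{center}
\begin{tabular}{lll}
 & Treatment set $U_W$ & $(Y^0,Y^1)$ for each type\\\hline
$P_0$ & $\cZ$ & $(-1,0),\ (-1,0)$\\
 & $\{z_1>1/2\}$ & $(1,2)$\\
 & $\emptyset$ & $(3,4),\ (3,4)$\\\hline
$P_H$ & $\{z_1>1/2\}$ & $(1,0),\ (3,0),\ (3,2)$\\
 & $U_H$ & $(3,0),\ (3,0)$
\end{tabular}
\end{center}
All treatment sets are up-sets, and (i) and (ii) follow. In every one of these populations, $(A,Y)$ given $Z$ is uniform on the list $(1,0),(1,0),(1,2),(0,3),(0,3)$ in an upper half. In a lower half it is uniform on $(1,0),(1,0),(0,1),(0,3),(0,3)$.

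For (iii), it thus suffices to compare the box labels and the upper-half indicators. The labels are independent and uniform in both cases, and they are distinct except with probability at most $\binom n2/N$. Given distinct labels, the indicators are draws from an urn with $N/2$ zeros and $N/2$ ones. The draws are with replacement under $P_0$ and without replacement under the average of the $P_H$. These laws differ by at most $\binom n2/N$, which proves (iii).

For any laws $M_0,M_1$, estimator $\widehat\theta$ and number $\theta\ge0$,
\begin{equation}\label{eq:lecam}
\E_{M_0}|\widehat\theta-\theta|+\E_{M_1}|\widehat\theta|\ge\theta\{1-\TV(M_0,M_1)\}.
\end{equation}
Take $\theta=1$ for a test and $\theta=c/5$ for an estimator, and let $N\to\infty$.
\end{proof}

\section{Proofs for the Ordered Tilt}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
The equation for $u_t$ in~\eqref{eq:trunc} has a globally Lipschitz right side in the supremum norm, so it has a solution for all $t$. Take $\pi=\Pi$. While $\|u_t\|_\infty\le\Delta+1$, the function $r_t=e^{u_t}$ solves~\eqref{eq:flow}. Writing $k(z,z')=k_+(z,z')-k_+(z',z)$ gives~\eqref{eq:flux}. With $f=1$ this shows that $Q_t$ has mass one, so $\|\partial_tu_t\|_\infty\le1$. Hence $\|u_t\|_\infty\le|t|$ for $|t|\le\Delta+1$, and $\Delta$ is arbitrary.

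Uniqueness holds because the right side of~\eqref{eq:flow} is locally Lipschitz. For increasing $f$ the integrand in~\eqref{eq:flux} is nonnegative, which gives admissibility. On a chain, $k_h(z,z')=h(z)-h(z')$, so the exponential tilt solves the restriction of~\eqref{eq:flow} to that chain.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
From $\Pi=\pt_z$, admissibility forces $Q_t=\Pi$, so $v(z,z)=0$. From $\Pi=(\pt_z+\pt_{z'})/2$, the initial velocity is then $v(z,z')/2$. If the two points are incomparable, admissibility again forces $Q_t=\Pi$. If they are comparable, the velocity is that of the exponential tilt, namely $\{h(z)-h(z')\}(\pt_z-\pt_{z'})/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Condition on $X$ and start at $Z_0=Z$. At each event time $t>0$ of an independent unit-rate Poisson process, draw $\zeta\sim Q_t$ and jump to $\zeta$ with probability $k_+(\zeta,Z_{t-})$. The paths are increasing. The law $\mu_t$ of $Z_t$ satisfies the linear forward equation
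\[
\partial_t\int f\,d\mu_t=\iint k_+(z,z')\{f(z)-f(z')\}\,Q_t(dz)\mu_t(dz'),\qquad\mu_0=\Pi.
\]
By~\eqref{eq:flux}, so does $Q_t$. Gr\"onwall's inequality in total variation gives $\mu_t=Q_t$. For $t<0$, use the kernel $-k$ and the reversed order.

For any realization, $1(A^{Z_{\delta_1}}>A^{Z_{\delta_2}})=A^{Z_{\delta_1}}-A^{Z_{\delta_2}}$. By Assumption~\ref{a2}, $\E(fA^{Z_t})=\E\{fQ_t(U_W)\}=\E(fr_tA)$. This proves~\eqref{eq:profile}.

Next apply~\eqref{eq:flux} to $\lambda(X,\cdot)$. The integrand is nonnegative, and $e^{-|t|}\le r_t\le e^{|t|}$. So $e^{-2|t|}\tau_k\le\partial_t\E(r_tA)\le e^{2|t|}\tau_k$. This gives~\eqref{eq:share}, and it shows that the denominators are positive under Assumption~\ref{a4}. The ratio formula follows from~\eqref{eq:profile} with $f=1$ and $f=Y^1-Y^0$, since $\E(r_tY^0)=\E Y^0$. The limit follows by differentiating the numerator and denominator at zero.
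\end{proof}

\section{Proofs for Estimation}

For a triple $m=(\pi,\nu^A,\nu^Y)$ of finite signed measures, let $u_t$ solve~\eqref{eq:trunc} and define
\[
F_t(m)=\int\chi(u_t)\,d\nu^T,\qquad G_\delta(m)=\int_0^1(\partial_tF)_{s\delta}(m)\,ds.
\]
Thus $G_\delta=(F_\delta-F_0)/\delta$ for $\delta\ne0$. We write $D$ for the Fr\'echet derivative in $m$. Call a linear functional of $m$ \emph{integral} if it is given by integration against bounded Borel functions. Integral functionals commute with expectations of bounded random measures, and they form a norm-closed subspace of the dual. The solutions below are limits of Picard iterates, and so are jointly measurable in $z$, $x$ and the data.

\begin{lemma}\label{lem:smooth}
The maps $F$ and $G$ are infinitely differentiable in $(\delta,m)$. On $\{|\delta|\le\Delta,\ \|m\|\le L\}$, each derivative is bounded by a constant depending only on its order, $\Delta$, $L$ and $\chi$. Each derivative is integral in each of its measure arguments. Moreover,
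\begin{equation}\label{eq:DF}
DF_\delta(m)[\dot m]=\int r_\delta\,d\dot\nu^T-\int g_\delta\,d\dot\pi .
\end{equation}
Consequently $\Theta(T;\delta)$, computed from $m$, equals $G_\delta(m)+DG_\delta(m)[\pt(O)-m]$.
\end{lemma}

\begin{proof}
Composition with $\chi$ is a smooth map on bounded functions, with bounded derivatives of every order. The bilinear map $(f,\pi)\mapsto K(f\pi)$ has norm at most one. By smooth dependence for differential equations in a Banach space, $u$ is smooth in $(t,\pi)$. Each derivative in $\pi$ solves a linear equation whose coefficient has norm at most $L\|\chi'\|_\infty$, and whose forcing term is bounded by a polynomial in the norms of lower derivatives. Induction and Gr\"onwall's inequality bound these derivatives. The equation itself then bounds the derivatives in $t$.

The derivative $v_t$ of $u_t$ in the direction $\dot m$ satisfies $v_0=0$ and
\begin{equation}\label{eq:tangent}
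\partial_tv_t=K\{r_t\dot\pi+\chi'(u_t)v_t\pi\},\qquad
DF_\delta(m)[\dot m]=\int r_\delta\,d\dot\nu^T+\int v_\delta\chi'(u_\delta)\,d\nu^T.
\end{equation}
Let the measures $p_t$ solve $\partial_tp_t=(Kp_t)\chi'(u_t)\pi$ with $p_\delta=\chi'(u_\delta)\nu^T$, so that $Kp_t=b_t$. Antisymmetry gives $\int K\mu\,d\mu'=-\int K\mu'\,d\mu$. Hence $\partial_t\int v_t\,dp_t=-\int r_tb_t\,d\dot\pi$. Integrating from $0$ to $\delta$ proves~\eqref{eq:DF}.

In particular, $DF_\delta(m)$ is integral. The other derivatives, with all but one measure argument fixed, are norm limits of linear combinations of such functionals. The last assertion follows from~\eqref{eq:DF} and $F_0(m)=\nu^T(\cZ)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eif}]
Choose $\Delta\ge|\delta|$. Consider the submodel $(1+\epsilon s)P$ with a bounded mean-zero score $s$. The derivative of $m_x$ in norm is $\E[s\{\pt(O)-m_x\}\mid X=x]$, with a remainder that is uniform in $x$. By Lemma~\ref{lem:smooth}, the derivative of $\E G_\delta(m_X)$ is $\E\{s\,\Theta(T;\delta)\}$, and $\E\Theta(T;\delta)=\E G_\delta(m_X)$. The quotient rule gives $\varphi_\delta$. It is the unique influence function in the nonparametric model.

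For~\eqref{eq:var}, condition on $X$ and let $P_t=r_tP$ be the tilted law of $O$. Put $s=\xi-\gamma$, which has mean zero, and take $\dot m=\E\{s\,\pt(O)\}$. By~\eqref{eq:tangent}, $s_t(o)=s(o)+v_t(z)$ satisfies $\partial_ts_t(o)=\int k(z,z')s_t(o')P_t(do')$. Antisymmetry gives
\[
\partial_t\int s_t\,dP_t=0,\qquad \partial_t\int s_t^2\,dP_t=\int s_t^2\,KQ_t\,dP_t.
\]
Since $|KQ_t|\le1$, we obtain $\int s_\delta\,dP_\delta=0$ and $\int s_\delta^2\,dP_\delta\le e^{|\delta|}\E s^2$. Equating the expressions for $DF_\delta$ in~\eqref{eq:DF} and~\eqref{eq:tangent} gives $\E s^2=\int(T-\gamma)s_\delta\,dP_\delta$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $O_1,\dots,O_N$ be independent, and write $e_j=\pt(O_j)$ and $m_j=\E e_j$. Fix weights with $\sum_j|\omega_j|\le L$ and a triple $m$ with $\|m\|\le1$. Put
\[
\widehat m=\sum_j\omega_je_j,\qquad\bar m=\sum_j\omega_jm_j,\qquad\eta^2=\|\bar m-m\|^2+\sum_j\omega_j^2.
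\]
Let $\Phi$ be a smooth real function with integral derivatives. Then $\|\Phi(\widehat m)-\Phi(m)\|_{L^2}\le C\eta$. If $D\Phi(m)=0$, then $\|\Phi(\widehat m)-\Phi(m)\|_{L^2}\le C\eta^2$. The constants depend only on bounds for the first two and the first three derivatives of $\Phi$, respectively, on the ball of radius $L$.
\end{lemma}

\begin{proof}
Let $M_j=\sum_{i\le j}\omega_ie_i+\sum_{i>j}\omega_im_i$, so that $\|M_j\|\le L$. Taylor's theorem at each step gives
\[
\Phi(M_j)-\Phi(m)=\Phi(\bar m)-\Phi(m)+\sum_{i\le j}\omega_iD\Phi(M_{i-1})[e_i-m_i]+O\Big(\sum_i\omega_i^2\Big).
\]
The summands are martingale differences bounded by $C|\omega_i|$. For $\eta\le1$ this proves the first bound, with any $M_j$ in place of $\widehat m$. For $\eta>1$ it follows from $\sum_i\omega_i^2\le L\eta$. (We allow $C$ to depend on $L$.)

Now let $D\Phi(m)=0$, so that $|\Phi(\bar m)-\Phi(m)|\le C\eta^2$. Condition on $O_i$, which is independent of $M_{i-1}$. Apply the first bound at $M_{i-1}$ to the function $D\Phi(\cdot)[e_i-m_i]$, which vanishes at $m$. The $i$th martingale difference then has $L^2$ norm at most $C|\omega_i|\eta$. Their sum has norm at most $C\eta^2$.
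\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Fix $\delta$, and let $G$ be either $G_\delta$ or $\partial_\delta G_\delta$. Put $\Phi_o(m)=G(m)+DG(m)[\pt(o)-m]$ and $S(O)=\Phi_O(\widehat m_X)-\Phi_O(m_X)$. Thus $S$ is $\widehat\Theta-\Theta$ or its derivative in $\delta$. Condition on $O$ and the training covariates. The first bound of Lemma~\ref{lem:swap} gives $\E S^2\le C\eta_n^2$.

Given the training sample and $X=x$, the mean of $S$ is $\Psi_x(\widehat m_x)$, where
\[
\Psi_x(m)=G(m)+DG(m)[m_x-m]-G(m_x),\qquad D\Psi_x(m)=D^2G(m)[m_x-m,\,\cdot\,].
\]
Both $\Psi_x$ and $D\Psi_x$ vanish at $m_x$. The second bound of Lemma~\ref{lem:swap} gives $\E|\Psi_X(\widehat m_X)|\le C\eta_n^2$. Given the training sample, the terms of $\Pn S$ are independent, so $\E|\Pn S|\le C(\eta_n^2+\eta_n/\sqrt n)$. The two uniform bounds now follow from $\sup_{|\delta|\le\Delta}|f(\delta)|\le|f(0)|+\int_{-\Delta}^\Delta|f'|$.

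The functions $\Theta(T;\delta)$ are uniformly bounded and Lipschitz in $\delta$, so they form a Donsker class. By~\eqref{eq:share}, $\E\Theta(A;\delta)\ge e^{-2\Delta}\tau_k>0$. The remaining claims follow from the identity
\[
\widehat\psi(\delta)-\psi(\delta)=\Pn\{\widehat\Theta(Y;\delta)-\psi(\delta)\widehat\Theta(A;\delta)\}\big/\Pn\widehat\Theta(A;\delta).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}

The main step concerns an arbitrary graph on a probability space. If a sample is unlikely to contain an edge, then it cannot be distinguished from a sample drawn from a random law whose support contains no edge. The construction is a hard-core thinning in the manner of \citet{matern}, in which the degree sets both the intensity and the priority of a point.

\begin{lemma}\label{lem:thin}
Let $\sim$ be a symmetric, irreflexive Borel relation on $\cZ$, and let $\kappa=\Pi^{\otimes2}\{z\sim z'\}$. For each $\epsilon>0$ there is a random probability measure $\widetilde\Pi$, supported on a finite set with no related pair, such that for all $n$,
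\[
\TV\big(\Pi^{\otimes n},\E\widetilde\Pi^{\otimes n}\big)\le5n^2(\kappa+\epsilon).
\]
\end{lemma}

The order $n^2\kappa$ cannot be improved. For the uniform law on the vertices of a perfect matching, a sample of size $n\ge2$ contains a related pair with probability of order $\min(1,n^2\kappa)$.

\begin{proof}
Define
\[
q(z)=\Pi\{y:y\sim z\}+\epsilon,\qquad\Lambda=q^{-1}\Pi,\qquad N_z=\{y:y\sim z,\ q(y)\ge q(z)\}.
\]
The measure $\Lambda$ is finite, and $\Lambda(N_z)\le1$. Draw a Poisson process with intensity $\Lambda$, and retain a point $z$ if the process has no point in $N_z$. No two retained points are related, since one point of any related pair lies in the set $N_z$ of the other.

Give a retained point the mass $q(z)e^{\Lambda(N_z)}$, counting multiplicities. Let $M$ be the total mass, and let $\widetilde\Pi$ be the normalized measure. If $M=0$, let $\widetilde\Pi$ be a fixed point mass.

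We use the Mecke formula \citep[Theorem 4.4]{lp}. It states that the expected sum of a nonnegative function over $n$-tuples of distinctly labeled Poisson points equals the $\Lambda^{\otimes n}$-integral of its expectation with those points added to the process.

Fix $z_1,\dots,z_n$ with no related pair, and let $N=\bigcup_iN_{z_i}$. When added to the process, these points are all retained exactly on the event $\mathcal E$ that $N$ contains no Poisson point. This event has probability $e^{-\Lambda(N)}\ge\prod_ie^{-\Lambda(N_{z_i})}$. Adding points cannot restore a deleted point, so the new total mass is at most $M+e\sum_iq(z_i)$. On such tuples, $\E\widetilde\Pi^{\otimes n}$ therefore dominates the measure with $\Pi^{\otimes n}$-density
\begin{equation}\label{eq:density}
\E\Big[\Big\{M+e\sum_iq(z_i)\Big\}^{-n}\,\Big|\,\mathcal E\Big]\ge\Big\{\E(M\mid\mathcal E)+e\sum_iq(z_i)\Big\}^{-n},
\end{equation}
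where the inequality is Jensen's.

Given $\mathcal E$, the process is Poisson with intensity $\Lambda$ restricted to $N^c$. We apply the Mecke formula again, then $e^y\le1+(e-1)y$ on $[0,1]$, and then Fubini's theorem:
\begin{align*}
\E(M\mid\mathcal E)&=\int_{N^c}e^{\Lambda(N_z\cap N)}\,\Pi(dz)\le1+(e-1)\int\Lambda(N_z\cap N)\,\Pi(dz)\\
&\le1+(e-1)\int_Nq\,d\Lambda=1+(e-1)\Pi(N)\le1+(e-1)\sum_iq(z_i).
\end{align*}
So the right side of~\eqref{eq:density} is at least $1-(2e-1)n\sum_iq(z_i)$. Tuples with a related pair have $\Pi^{\otimes n}$-probability at most $\binom n2\kappa$, and $\int q\,d\Pi=\kappa+\epsilon$. The total variation distance is thus at most $\binom n2\kappa+(2e-1)n^2(\kappa+\epsilon)\le5n^2(\kappa+\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\Pi$ be the instrument law under $P$. For an up-set $U$, let $P_U$ be the law with $Z\sim\Pi$, $A=1_U(Z)$ and $Y=0$. Write $\theta_U=\theta^A_R(P_U)\in[0,1]$ and $\tau_U=\tau(P_U)$. Relate two points if they are comparable and exactly one of them lies in $U$. Then $\kappa=2\tau_U$.

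Let $\widetilde\Pi$ be given by Lemma~\ref{lem:thin}, and let $S$ be its support. The up-set generated by $S\setminus U$ does not meet $S\cap U$. An admissible intervention on $\widetilde\Pi$ can therefore lower neither the mass of $S\setminus U$ nor that of $S\cap U$. So $R$ has complier share zero when $Z\sim\widetilde\Pi$ and $A=1_U(Z)$. Applying~\eqref{eq:lecam} and letting $\epsilon\to0$ gives
\begin{equation}\label{eq:key}
\theta_U(1-10n^2\tau_U)\le2\rho_n(R).
\end{equation}
In particular, $\theta_U\le2\rho_n(R)+10n^2\tau_U$.

Suppose that $\rho_n(R)\le\sigma/\sqrt n$ for all $n$. If $0<\tau_U\le1/20$, take $n=\lfloor(20\tau_U)^{-1/2}\rfloor\ge(80\tau_U)^{-1/2}$ in~\eqref{eq:key}. This gives $\theta_U\le4\sigma(80\tau_U)^{1/4}\le12\sigma\tau_U^{1/4}$. The same bound follows by letting $n\to\infty$ if $\tau_U=0$, and from $\theta_U\le1$ if $\tau_U>1/20$.

Finally, $U(t)=\{z:\lambda(z)>t\}$ is an up-set, and $\lambda=\int_0^1 1_{U(t)}\,dt$. Since $R$ depends only on $\Pi$, we have $\theta^A_R(P)=\int_0^1\theta_{U(t)}\,dt$ and $\tau(P)=\int_0^1\tau_{U(t)}\,dt$. Integrating the two bounds over $t$, with Jensen's inequality for the second, completes the proof.
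\end{proof}

\end{document}
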